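# A Short Proof of the Spatial Adaptive Risk Bound for Functions Satisfying Differential Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the upper risk bound of Goldenshluger and Nemirovski for signals that are locally sums of $k$ solutions to $L_p$ differential inequalities with unknown constant-coefficient operators of order $l$. The proof covers their estimate with its original tuning, all discrete $L_q$ risks, and all $p,q\in[1,\infty]$. It assumes that $kl$ does not exceed the order $m$ of the estimate, and that the radius of the local pieces is at least the classical bandwidth and at least $4m$ grid steps. The main simplification is to subtract an exact solution of a homogeneous equation from the signal and to count the remainder as noise.

## 1 Introduction

This paper gives a simpler proof of the main theorem of Goldenshluger and Nemirovski [2, Theorem 3]. That theorem concerns the following problem:

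*recover a function $f:\mathbf R\to\mathbf C$ at the points of the grid $X_h=h\mathbf Z\cap[0,1]$ from the data*

$$y(x)=f(x)+\xi(x),\qquad x\in X_h,\tag{1}$$

*where the $\xi(x)$ are independent standard Gaussian vectors in $\mathbf C=\mathbf R^2$.*

Near each point, the signal is a sum of $k$ functions $f^j$ for which $Q^j(d/dx)f^j$ is not too large in $L_p$. The $Q^j$ are monic polynomials of degree $l$. They are unknown and may change from place to place. For instance, $f$ may be a smooth function times a sine of arbitrary frequency. The theorem says that a single estimate, which knows only a bound $m\ge kl$, recovers such signals at the rates familiar from Sobolev balls, with noise level $\sqrt{h\ln(1/h)}$, provided that the local pieces are not too short.

The estimate fits a filter to the data, following Nemirovski [7], and chooses the window by the method of Lepskii [6]; see also [8, Chapter 4]. The proof in [2] first converts differential inequalities into difference inequalities. It then imports from [7] a filter divisible by each difference operator, with bounds on the quotients, and carries the right-hand sides through an oracle inequality. Finally it builds a partition of the segment, treats large $h$ separately, builds a second covering, and compares exponents case by case.

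Later work has shortened parts of this route. Juditsky and Nemirovski [4, 5] treat signals that are locally close to "well-filtered" ones, and sum the pointwise errors by a greedy covering. Their risk bound [5, Theorem 3] does not contain the theorem of [2]: it concerns another estimate, it needs $p>1$ and one majorant on the whole segment, and its classes are defined by approximation rather than by differential inequalities. Harchaoui, Juditsky, Nemirovski and Ostrovskii [3] study sequences close to a shift-invariant subspace. Ostrovskii [9] gives a very short construction of a filter reproducing such a subspace.

We comment on the present proof.

1) Two observations remove most of the original argument. First, Taylor's remainder bound holds for *every* monic operator, with constant 1, if polynomials are replaced by solutions of the homogeneous equation (Lemma 3). The remainder can then be added to the noise, so difference inequalities and quotient bounds are not needed. Second, integrating the definition of the signal class over the position of the local piece gives a packing inequality for the windows on which this approximation fails (Lemma 4). This passes from local to global behaviour in one step.

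2) The other ingredients are borrowed, and are proved here in full. Lemma 2 is due to Ostrovskii [9]. Applying the ideal filter to the residual of the fitted one is an idea from [7, 2, 4], and the window selection argument is that of [6, 2]. The greedy covering is from [5, Section 5.2]. Lemma 3 uses factorization into first-order operators, a standard device in Hyers–Ulam stability (see, e.g., [1]). Its choice of the direction of integration parallels the choice of Green functions in [2, Lemma 5].

3) We obtain the whole of [2, Theorem 3], under weaker assumptions and with a constant independent of $p$. The lower bound [2, Proposition 1] is a separate statement, which we neither use nor reprove.

Section 2 describes the estimate and its pointwise accuracy. Section 3 states the risk bound, and Section 4 contains remarks. All proofs are in the Appendix.

## 2 The estimate

### 2.1 Preliminaries

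We fix a positive integer $m$ and assume $h\le 1/(8m)$, since otherwise the estimate is defined nowhere. We put

$$\zeta=h\ln(1/h),$$

and write $u_t=u(th)$ for the samples of a function $u$.

A *filter of width* $N$ is a vector $\varphi=(\varphi_r)_{|r|\le N}$. It acts on sequences by $(\varphi u)_t=\sum_r\varphi_ru_{t-r}$, and we write $\varphi(z)=\sum_r\varphi_rz^r$. With $\mu$ running over the roots of unity of degree $2N+1$, let

$$\|\varphi\|=\frac1{\sqrt{2N+1}}\sum_\mu|\varphi(\mu)|,\qquad [u]_t=[u]_{N,t}=\frac1{\sqrt{2N+1}}\max_\mu\Big|\sum_{|r|\le N}u_{t+r}\mu^r\Big|.$$

The inversion formula $\varphi_r=(2N+1)^{-1}\sum_\mu\varphi(\mu)\mu^{-r}$ gives $\sum_r|\varphi_r|\le\sqrt{2N+1}\,\|\varphi\|$. The same formula and the triangle inequality give

$$|(\varphi u)_t|\le\|\varphi\|\,[u]_t,\tag{2}$$

$$[\varphi u]_t\le\sqrt{2N+1}\,\|\varphi\|\max_{|r|\le N}[u]_{t+r},\qquad [u]_t\le\sqrt{2N+1}\max_{|r|\le N}|u_{t+r}|.\tag{3}$$

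### 2.2 The adaptive estimate

Choose constants

$$c\ge3,\qquad\gamma\ge\sqrt m,\qquad\theta\ge16\sqrt m\,\gamma^2,$$

and set $\kappa=c\sqrt{\ln(1/h)}$. Fix a grid point $x=\tau h\in[4mh,1-4mh]$. Its *windows* are the segments

$$W_T(x)=[x-4mTh,\;x+4mTh],\qquad T=0,1,2,\dots$$

Only windows contained in $[0,1]$ are used by the estimate.

**Window estimates.** Put $\hat f_\tau[0]=y_\tau$. For $T\ge1$ put $N=2mT$ and $\gamma_T=\gamma/\sqrt T$. Choose, measurably in $y$, a filter $\hat\varphi$ of width $N$ such that

$$\|\hat\varphi\|\le\gamma_T,\qquad[y-\hat\varphi y]_\tau\le\max\Big\{2\kappa,\ \min_{\|\varphi\|\le\gamma_T}[y-\varphi y]_\tau\Big\}.\tag{4}$$

Then set $\hat f_\tau[T]=(\hat\varphi y)_\tau$.

**Choice of the window.** Let $K_T\subset\mathbf C$ be the closed disc with centre $\hat f_\tau[T]$ and radius $r_T=\theta\kappa/\sqrt{\max\{T,1\}}$. Let $T^*$ be the largest $T$ for which $K_0,\dots,K_T$ have a common point. The adaptive estimate is

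$$\hat f(x)=\hat f_\tau[T^*].$$

**The estimate of [2].** There, up to a change of sign, $\hat\varphi$ is a filter of least norm with residual $[y-\hat\varphi y]_\tau\le2\kappa$, if such a filter exists and has norm at most $\gamma_T$. Otherwise $\hat\varphi$ minimizes the residual subject to $\|\varphi\|\le\gamma_T$. Both choices satisfy (4). The constants of [2] are

$$\gamma=2^{2m+2}\sqrt m,\qquad\theta=2^{4m+9}m^{3/2}=32\sqrt m\,\gamma^2,\qquad c^2=4+2\log_2(3\theta),$$

and they meet our requirements. The sets $K_T$ are written as segments in [2]; since the values are complex, we read them as discs.

### 2.3 Auxiliary results

Let $\Theta$ be the maximum of $[\xi]_{N,t}$ over all integers $N\ge0$ and $t$ with $0\le t-N\le t+N\le1/h$.

**Lemma 1.** $\ \mathcal E\,[\Theta\,1_{\{\Theta>\kappa\}}]\le2c\sqrt\zeta$.

Let $\mathcal H_m$ be the set of functions $s:\mathbf R\to\mathbf C$ that satisfy $Q(d/dx)s=0$ for some monic complex polynomial $Q$ of degree at most $m$. We call a segment $B$ of length $|B|>0$ *regular* if

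$$\max_B|f-s|\le\sqrt{\zeta/|B|}\quad\text{for some }s\in\mathcal H_m.$$

**Theorem 1.** *Let $x\in X_h\cap[4mh,1-4mh]$ and $n\ge1$. Suppose that the windows $W_T(x)$, $1\le T<n$, are regular and lie in $[0,1]$. Then*

$$|\hat f(x)-f(x)|\le\begin{cases}12c\theta\sqrt m\,\sqrt{\zeta/|W_n(x)|},&\Theta\le\kappa,\\ 3\theta\Theta,&\Theta>\kappa.\end{cases}$$

## 3 Nonparametric regression

### 3.1 The problem

For a segment $B\subset[4mh,1-4mh]$ and $q\in[1,\infty]$, the risk of the estimate is

$$\mathcal R_{q,B}(\hat f,f)=\mathcal E\Big[\Big(h\sum_{x\in X_h\cap B}|\hat f(x)-f(x)|^q\Big)^{1/q}\Big],$$

with the maximum in place of the $q$-norm when $q=\infty$.

### 3.2 Classes of signals

The classes are those of [2], with some restrictions on the parameters lifted. Let $k,l\ge1$ be integers and let $p\in[1,\infty]$.

**Local classes.** For a segment $B$, we write $f\in\mathbf A[k,l;p,R;B]$ if $f=f^1+\dots+f^k$, each $f^j$ is $l$ times continuously differentiable on $B$, and

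$$\sum_{j=1}^k\|Q^j(d/dx)f^j\|_{p,B}\le R$$

for some monic polynomials $Q^j$ of degree $l$. Here $\|\cdot\|_{p,B}$ is the norm of $L_p(B)$.

**Global classes.** Let $L>0$, let $D\subset[0,1]$ be a segment, and let $0<d\le|D|/4$. Let $D_d$ be $D$ shortened by $d$ at each end. We write $f\in\mathbf F_d[k,l;p,L;D]$ if there are a number $d_f\in[d,|D|]$ and a measurable function $L_f\ge0$ on $D_d$ such that

$$\|L_f\|_{p,D_d}\le L|D|^{1/p}$$

and, for every $x\in D_d$,

$$f\in\mathbf A[k,l;p,L_f(x)(2d_f)^{1/p};D_f(x)],\qquad D_f(x)=[x-d_f,x+d_f].$$

### 3.3 Adaptive estimate: quality over classes $\mathbf F_d[\cdot]$

Define the classical bandwidth, the critical exponent and the rate by

$$\delta=(\zeta/L^2)^{1/(2l+1)},\qquad q_*=p(2l+1),\qquad\mathcal P=|D|^\sigma L^\beta\zeta^{(1-\beta)/2},$$

where

- $\sigma=1/q$ and $\beta=1/(2l+1)$ if $q\le q_*$;
- $\sigma=\dfrac{1-2/q}{q_*-2}$ and $\beta=p\sigma$ if $q>q_*$.

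The exponents $\beta$ and $(1-\beta)/2$ are the $\phi$ and $\psi$ of [2].

**Theorem 2.** *Let $p,q\in[1,\infty]$, $kl\le m$, and $d\ge\max\{\delta,4mh\}$. Then every $f\in\mathbf F_d[k,l;p,L;D]$ satisfies*

$$\mathcal R_{q,D_d}(\hat f,f)\le126\,c\theta\sqrt m\;\mathcal P.$$

This contains [2, Theorem 3]. Condition (21) of [2] is $d\ge\delta$. Condition (19) of [2] includes

$$\zeta\le(160m)^{-1-1/(2l)}\min\{1,L^{-\alpha}\}$$

with an exponent $\alpha\ge1$. The minimum is at most $L^{-1/l}$, so $160m\zeta\le\delta$. Since $h\le\zeta$, we get $4mh\le d$. Finally, the constant asserted in [2] is $[O(1)]^\epsilon$, with $\epsilon\ge1$ and $O(1)$ depending only on $m$. For the tuning of [2], our constant depends only on $m$.

### 3.4 Adaptive estimate: quality over classes $\mathbf A[\cdot]$

In [2], a bound for the local classes is a step towards the main theorem. Here such a bound is a consequence.

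**Corollary.** *Let $p,q\in[1,\infty]$, $kl\le m$, $D\subset[0,1]$ and $|D|\ge16mh$. Let $D'$ be the middle half of $D$. Then every $f\in\mathbf A[k,l;p,L|D|^{1/p};D]$ satisfies*

$$\mathcal R_{q,D'}(\hat f,f)\le126\,c\theta\sqrt m\,\max\big\{\mathcal P,\ 8|D|^{1/q-1/2}\sqrt\zeta\big\}.$$

## 4 Concluding remarks

The constants in the tuning of [2] grow exponentially with $m$, but the proof does not need this. With $c=3$, $\gamma=\sqrt m$ and $\theta=16m^{3/2}$, the factor in Theorem 2 is $6048\,m^2$.

The law of the noise is used only in Lemma 1. Theorem 2 therefore holds for any noise that satisfies the conclusion of that lemma.

## 5 Appendix

### 5.1 Proof of Lemma 1

A segment of integers and one of its Fourier frequencies can be coded by the two ends of the segment and a point in it. Hence $\Theta$ is the largest of at most $\binom{\lfloor1/h\rfloor+3}{3}\le h^{-3}$ moduli of standard Gaussian vectors in $\mathbf R^2$. It follows that $P\{\Theta>r\}\le h^{-3}e^{-r^2/2}$, and

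$$\mathcal E[\Theta1_{\{\Theta>\kappa\}}]\le h^{-3}\Big(\kappa e^{-\kappa^2/2}+\int_\kappa^\infty e^{-r^2/2}dr\Big)\le2\kappa h^{c^2/2-3}\le2\kappa\sqrt h=2c\sqrt\zeta.\qquad\blacksquare$$

### 5.2 Proof of Theorem 1

**1⁰. A reproducing filter.**

**Lemma 2** (Ostrovskii [9, Proposition 2.1]). *Let $S$ be a linear space of two-sided sequences, invariant under all shifts, with $\dim S\le m$. For every $T\ge1$ there is a filter $\varphi^o$ of width $N=2mT$ such that $\|\varphi^o\|\le\sqrt{m/T}$ and $\varphi^ou=u$ for all $u\in S$.*

**Proof.** Let $\Pi$ be the orthogonal projector of $\mathbf C^{N+1}$ onto $\{(u_0,\dots,u_N):u\in S\}$. By shift invariance, $u_t=\sum_{j=0}^N\Pi_{ij}u_{t-i+j}$ for all $u\in S$, all $t$ and all $0\le i\le N$. Averaging over $i$ gives $u=\varphi^ou$, where

$$\varphi^o(z)=\frac1{N+1}\sum_{i,j=0}^N\Pi_{ij}z^{i-j}.$$

Since $\Pi$ is positive semidefinite, $\varphi^o(z)\ge0$ for $|z|=1$. Therefore

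$$\|\varphi^o\|=\sqrt{2N+1}\,\varphi^o_0=\frac{\sqrt{2N+1}}{N+1}\operatorname{Tr}\Pi\le\frac{2m}{\sqrt{2N+1}}\le\sqrt{m/T}.\qquad\blacksquare$$

**2⁰. A regular window.** Let $\Theta\le\kappa$, $1\le T<n$ and $N=2mT$. We show that $f_\tau\in K_T$.

Since $W_T(x)$ is regular and has length $4Nh$, some $s\in\mathcal H_m$ satisfies

$$|f_t-s_t|\le\kappa/\sqrt{2N+1},\qquad|t-\tau|\le2N.$$

Let $S$ consist of the sampled solutions of the equation satisfied by $s$. This space is shift invariant and has dimension at most $m$. Let $\varphi^o$ be its filter from Lemma 2, so that $\|\varphi^o\|\le\gamma_T$.

We treat $w=y-s=\xi+(f-s)$ as noise. By (3), $[w]_t\le2\kappa$ for $|t-\tau|\le N$. Applying (3) again, with $2N+1\le5mT$, gives

$$[w-\varphi w]_\tau\le M:=2\kappa(1+\sqrt{5m}\,\gamma)\qquad\text{whenever }\|\varphi\|\le\gamma_T.\tag{5}$$

We have $y-\varphi^oy=w-\varphi^ow$, so (4) and (5) give $[y-\hat\varphi y]_\tau\le M$.

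Now let $u=s-\hat\varphi s$. Near $\tau$ it equals $(y-\hat\varphi y)-(w-\hat\varphi w)$, so $[u]_\tau\le2M$. It is also a linear combination of shifts of $s$, so it belongs to $S$. By (2),

$$|u_\tau|=|(\varphi^ou)_\tau|\le2M\gamma_T.$$

Finally, $f_\tau-\hat f_\tau[T]=(f_\tau-s_\tau)+u_\tau-(\hat\varphi w)_\tau$. Bounding the last term by (2), we get

$$|f_\tau-\hat f_\tau[T]|\le(\kappa+2M+2\kappa)\gamma_T=(7+4\sqrt{5m}\,\gamma)\kappa\gamma_T\le\frac{16\sqrt m\,\gamma^2\kappa}{\sqrt T}\le r_T.$$

**3⁰. The selected window.** Let $\Theta\le\kappa$. Then $f_\tau\in K_0$, because $|\xi_\tau|\le\Theta$. By 2⁰, $f_\tau$ lies in all of $K_0,\dots,K_{n-1}$. Hence $T^*\ge n-1$, and $K_{T^*}$ meets $K_{n-1}$. The radii do not increase, so

$$|\hat f(x)-f(x)|\le3r_{n-1}\le3\theta\kappa\sqrt{2/n}=12c\theta\sqrt m\,\sqrt{\zeta/|W_n(x)|}.$$

Let $\Theta>\kappa$. The disc $K_{T^*}$ still meets $K_0$, so the error is at most $2\theta\kappa+\Theta\le3\theta\Theta$. $\blacksquare$

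### 5.3 Proof of Theorem 2

**0⁰. Reductions.** We may assume that $p$ and $q$ are finite. The case $q=\infty$ follows by letting $q\to\infty$. The class with $p=\infty$ lies in the class with any finite $p$ and the same $L$, so that case follows by letting $p\to\infty$.

Put $a=q_*/2-1=pl+p/2-1\ge1/2$. In both regimes $1/q\le\sigma\le1$ and $(l+\frac12)\beta=\sigma+\frac12-\frac1q$. Since $L=\sqrt\zeta\,\delta^{-l-1/2}$, we have

$$\mathcal P=\sqrt\zeta\;\delta^{1/q-1/2}(|D|/\delta)^\sigma.\tag{6}$$

**1⁰. Taylor's bound for an arbitrary operator.**

**Lemma 3.** *Let $kl\le m$ and $f\in\mathbf A[k,l;p,R;B]$. There is a function $g\ge0$ with $\|g\|_{p,B}\le R$ and the following property. For every segment $J\subset B$, some $s\in\mathcal H_m$ satisfies*

$$\max_J|f-s|\le|J|^{l-1/p}\|g\|_{p,J}.$$

**Proof.** Put $g^j=Q^j(d/dx)f^j$ and $g=\sum_j|g^j|$, so that $\|g\|_{p,B}\le R$. For $\lambda\in\mathbf C$ and $u$ continuous on $J$, let

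$$(I_\lambda u)(x)=\int_{x_\lambda}^xe^{\lambda(x-t)}u(t)\,dt.$$

Here $x_\lambda$ is the left end of $J$ if $\operatorname{Re}\lambda\le0$, and the right end otherwise. With this choice the exponential has modulus at most 1. Thus

$$(d/dx-\lambda)I_\lambda u=u,\qquad\max_J|I_\lambda u|\le\int_J|u|.$$

Let $\lambda_1,\dots,\lambda_l$ be the roots of $Q^j$, and put $v^j=I_{\lambda_1}\cdots I_{\lambda_l}g^j$. Then $Q^j(d/dx)v^j=g^j$ and $\max_J|v^j|\le|J|^{l-1}\int_J|g^j|$.

On $J$, the function $f^j-v^j$ therefore coincides with a solution $s^j$ of $Q^j(d/dx)s^j=0$. The sum $s=\sum_js^j$ is annihilated by $(Q^1\cdots Q^k)(d/dx)$, so $s\in\mathcal H_m$. We have $\max_J|f-s|\le|J|^{l-1}\int_Jg$, and Hölder's inequality completes the proof. $\blacksquare$

**2⁰. Packing.** Call a segment *exceptional* if it is longer than $\delta$ or is not regular.

**Lemma 4.** *Under the assumptions of Theorem 2, with $p<\infty$, every finite family $\mathcal J$ of pairwise disjoint exceptional segments with midpoints in $D_d$ satisfies*

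$$\sum_{J\in\mathcal J}(\delta/|J|)^a\le5|D|/\delta.$$

**Proof.** The members longer than $\delta$ have midpoints more than $\delta$ apart. There are at most $|D_d|/\delta+1\le|D|/\delta$ of them, and each contributes at most 1.

Let $\mathcal J'$ consist of the other members, none of which is regular. Fix $x\in D_d$ and let $g$ be given by Lemma 3 on $D_f(x)$. If $J\in\mathcal J'$ and $J\subset D_f(x)$, then

$$\sqrt{\zeta/|J|}<|J|^{l-1/p}\|g\|_{p,J}.$$

Since $\zeta^{p/2}=L^p\delta^{a+1}$, this means $L^p\delta\,(\delta/|J|)^a<\int_Jg^p$. By disjointness,

$$L^p\delta\sum_{J\in\mathcal J',\ J\subset D_f(x)}(\delta/|J|)^a\le2d_fL_f(x)^p.\tag{7}$$

A segment $J\in\mathcal J'$ has length at most $\delta\le d_f$. It lies in $D_f(x)$ whenever $x$ is within $d_f/2$ of its midpoint. Such points $x\in D_d$ form a set of measure at least $d_f/2$, because $|D_d|\ge|D|/2\ge d_f/2$. Integrating (7) over $x\in D_d$ gives

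$$\frac{d_f}2L^p\delta\sum_{J\in\mathcal J'}(\delta/|J|)^a\le2d_fL^p|D|.$$

So $\mathcal J'$ contributes at most $4|D|/\delta$. $\blacksquare$

**3⁰. Summation.** Let $X=X_h\cap D_d$, and note that $h\,\#X\le|D_d|+h\le|D|$. For $x\in X$, let $B_x$ be the first exceptional segment among $W_1(x),W_2(x),\dots$ We claim that

$$\Sigma_q:=\Big(h\sum_{x\in X}|B_x|^{-q/2}\Big)^{1/q}\le10\,\delta^{1/q-1/2}(|D|/\delta)^\sigma.\tag{8}$$

Go through the segments $B_x$ in order of nondecreasing length, and keep a segment if it is disjoint from those already kept. Let $\mathcal J$ be the family kept. Every $B_x$ meets some $J\in\mathcal J$ with $|J|\le|B_x|$. If $x_J\in X$ is the midpoint of $J$, then

$$|B_x|\ge\max\{|J|,\,|x-x_J|\}.$$

Suppose first that $q\ge q_*$, and put $b=q/2-1\ge a\ge1/2$. Comparing the sum with an integral and using $h\le|J|$, we get

$$h\sum_{t\in\mathbf Z}\max\{|J|,|t|h\}^{-q/2}\le h|J|^{-q/2}+2\Big(1+\frac1b\Big)|J|^{-b}\le7|J|^{-b}.$$

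Since $b/a\ge1$, Lemma 4 gives

$$\Sigma_q^q\le7\delta^{-b}\sum_{J\in\mathcal J}(\delta/|J|)^b\le7\delta^{-b}(5|D|/\delta)^{b/a}.$$

This proves (8), because $b/a=q\sigma$ and $7^{1/q}5^\sigma\le10$.

For $q<q_*$, Hölder's inequality gives

$$\Sigma_q\le|D|^{1/q-1/q_*}\Sigma_{q_*}\le10|D|^{1/q}\delta^{-1/2},$$

which is again (8).

**4⁰. The risk.** Since $d\ge4mh$, the estimate is defined on $X$. For $x\in X$, the windows preceding $B_x$ are regular. They have length at most $\delta\le d$, so they lie in $[0,1]$. Thus Theorem 1 applies with $W_n(x)=B_x$. Together with Lemma 1, it gives

$$\mathcal R_{q,D_d}(\hat f,f)\le12c\theta\sqrt m\,\sqrt\zeta\,\Sigma_q+6c\theta\sqrt\zeta\,|D|^{1/q}.$$

By (6) and (8), $\sqrt\zeta\,\Sigma_q\le10\mathcal P$. By (6), $\sqrt\zeta\,|D|^{1/q}\le\mathcal P$, because $\sigma\ge1/q$ and $\delta\le|D|\le1$. The theorem follows. $\blacksquare$

### 5.4 Proof of the Corollary

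Take $d=|D|/4$, so that $D_d=D'$ and $d\ge4mh$. The choice $d_f=d$, $L_f\equiv2^{1/p}L$ shows that $f\in\mathbf F_d[k,l;p,L;D]$.

If $\delta\le d$, apply Theorem 2. Otherwise increase $L$ until $\delta=d$, which only enlarges the class, and then apply Theorem 2. By (6), the new rate is

$$\sqrt\zeta\,(|D|/4)^{1/q-1/2}4^\sigma\le8|D|^{1/q-1/2}\sqrt\zeta.\qquad\blacksquare$$
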